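# Sharp Uniform Convergence of Learned Exit Probabilities from Dependent Trajectories in Bounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Liu, del-Castillo-Negrete, Cao and Zhang learn the exit probability of a stochastic differential equation by minimizing the binary cross-entropy over Lipschitz networks. Their theorem asserts uniform convergence, without a rate, for independent samples whose density is bounded above and below. We prove a finite-sample bound for the same estimator under arbitrary, adaptively generated sample locations, in every dimension. The error at a point is controlled by the number of samples near it and by the local label variance. For $H$ killed trajectories, the uniform error is $O((\log H/H)^{1/(d+2)})$ if $d\le2$ and $O(H^{-1/(2d)})$ if $d\ge3$, even when absorption makes the sample density vanish at the boundary. These rates are sharp over Lipschitz targets. On convex domains they hold on the whole Lipschitz ball, without the strict margin required by the best known uniform bounds for least squares.

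## 1. Introduction

In many transport problems, a particle follows a stochastic differential equation (SDE) until it reaches the boundary of a domain, where it is lost. A data-driven surrogate must decide at each step whether this has happened. Yang et al. [1] base the decision on a network trained with the binary cross-entropy (BCE) loss. Their Theorem 1 states that, if the exit probability is $L$-Lipschitz, the BCE minimizer over sufficiently expressive $L_F$-Lipschitz networks converges to it uniformly, in probability.

That theorem has no rate, and it assumes independent sample locations with a density bounded above and below. Locations recorded along trajectories are dependent, as [1] acknowledges. Moreover, if particles are released in the interior, absorption makes their density vanish at the boundary. The exit probability tends to one there, which is where the BCE loss is singular.

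The closest quantitative results concern least squares with independent data. Reference [2] obtains optimal local rates over a Lipschitz ball for $d=1$, under a doubling condition on the design. Reference [3] treats every dimension, for designs on a cube with density bounded above and below, and identifies the worst-case uniform rate from $n$ samples as

$$
\delta_n:=\begin{cases}(\log n/n)^{1/(d+2)},&d=1,2,\\ n^{-1/(2d)},&d\ge3.\end{cases}\tag{1}
$$

Both results require a strict margin $L<L_F$. Reference [4] finds the $L^2$ risk without a margin and bounds the pointwise variance for any design distribution. For the cross-entropy, References [5, 6] bound integrated risks. Uniform rates for networks are also known under smoothness constraints [7] or modified training [8].

We prove two theorems for the estimator of [1]. Theorem 1 is a pointwise bound that requires no independence, mixing, density or doubling condition. It improves where the exit probability is near $0$ or $1$, and this gain offsets the shortage of samples near an absorbing boundary. Theorem 2 is a uniform bound which, on convex domains, includes the case $L=L_F$. To our knowledge, that case is new even for least squares with bounded responses and an independent uniform design. Both theorems allow inexact minimization and hold simultaneously for all sample sizes.

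Testing a minimizer against a cone-shaped perturbation is an idea from [2, 3]. Our noise estimate combines the Fourier smoothing of Bobkov and Ledoux [9] with the PAC-Bayesian mixture method for martingales [10, 11]. We add two steps. Averaging perturbations between two barriers removes the need for upper bounds on sample counts. An energy inequality along rays, combined with De Giorgi's iteration [12], removes the margin.

Section 2 describes the data and the estimator. Section 3 proves the two theorems. Section 4 recovers and strengthens the theorem of [1], derives the rates for killed trajectories, and proves sharpness.

## 2. Problem setting

Let $\mathcal D\subset\mathbb R^d$ be a bounded open set, and let

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t$$

be killed on leaving $\mathcal D$. Trajectories are recorded with time step $\Delta t$. Write $p(x)=\mathbb P_{\rm exit}(x)$ for the probability that a particle at $x$ exits during the next step, and put $v=p(1-p)$.

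List the recorded steps in order, one trajectory after another. Let $x_m\in\mathcal D$ be the starting point of step $m$, and let $\gamma_m\in\{0,1\}$ indicate an exit during that step. The data are the first $M$ terms of this sequence, where $M$ may be random.

**Assumption 1.** There is a filtration $(\mathcal G_m)$ such that $x_m$ is $\mathcal G_{m-1}$-measurable, $\gamma_m$ is $\mathcal G_m$-measurable, and $\mathbb E[\gamma_m\mid\mathcal G_{m-1}]=p(x_m)$.

For trajectory data this follows from the Markov property, even if each initial position is chosen using earlier trajectories. Assumption 1 is in force throughout, and $\mathbb E_{m-1}$ denotes expectation given $\mathcal G_{m-1}$.

Let $\mathcal F$ be the set of $L_F$-Lipschitz functions from $\mathcal D$ to $[0,1]$, with $L_F>0$. Define the BCE loss and the total optimization error by

$$
\mathcal L_M(F)=-\frac1M\sum_{m\le M}\big[\gamma_m\log F(x_m)+(1-\gamma_m)\log(1-F(x_m))\big],
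$$

$$
E_M(F)=M\Big(\mathcal L_M(F)-\min_{\mathcal F}\mathcal L_M\Big).
$$

Let $N_M(x,r)$ count the indices $m\le M$ with $x_m$ in the open ball $B(x,r)$. For $0<\tau\le1$, put

$$
\kappa(\tau)=\begin{cases}1,&d=1,\\ \log(e/\tau),&d=2,\\ \tau^{2-d},&d\ge3.\end{cases}
$$

This function is nonincreasing, is at least $1$, and satisfies $\kappa(s\tau)\le s^{-d}\kappa(\tau)$ for $0<s\le1$.

We write $Q=[0,1]^d$, $k=d+2$ and $[z]_0^1=\min\{1,\max\{0,z\}\}$. Failure probabilities $\alpha$ lie in $(0,1)$. Sums over $m$ run up to $M$. The constants $c,C>0$ may change between occurrences.

## 3. Supervised learning of the exit probability from trajectories

Lemma 1 relates $\mathcal F$ to the networks of [1]. Lemma 2 turns near-optimality of the loss into an inequality for weighted scores. Lemmas 3 and 4 control those scores, and the two theorems follow by choosing suitable weights. No result of [1] is used.

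### 3.1. The loss function and its perturbations

**Lemma 1.** *Consider networks $F_\eta$ with LeakyReLU hidden layers and a sigmoid output, of unrestricted size. Those that belong to $\mathcal F$ are uniformly dense in $\mathcal F$. Hence the infimum of their losses is $\min_{\mathcal F}\mathcal L_M$.*

*Proof.* Extend $F\in\mathcal F$ to an $L_F$-Lipschitz map $\mathbb R^d\to[0,1]$, and mollify $(1-\varepsilon)F+\varepsilon/2$. The result has a smooth logit and gradient of norm at most $(1-\varepsilon)L_F$.

Interpolate this logit linearly on a regular triangulation of a cube containing $\mathcal D$. As the mesh is refined, the interpolants converge in $W^{1,\infty}$, so their sigmoids eventually belong to $\mathcal F$.

Every continuous piecewise linear function with finitely many pieces is a ReLU network [13]. Finally, $z_+=(\phi(z)+c\phi(-z))/(1-c^2)$ for the LeakyReLU $\phi(z)=\max\{z,cz\}$, $0<c<1$. ∎

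Thus $E_M(F_\eta)/M$ is the gap between the training loss and its global infimum over Lipschitz networks.

The negative derivative of the loss of one sample, at the prediction $q$, is the score $(\gamma-q)/(q(1-q))$. It decreases in $q$. For an offset $\Delta>0$, set $q_m=p(x_m)+\Delta$ and

$$
\zeta_m=\Delta\,\frac{\gamma_m-q_m}{q_m(1-q_m)}\,\mathbf 1\{p(x_m)+2\Delta\le1\},\qquad \mu_m=-\mathbb E_{m-1}\zeta_m. \tag{2}
$$

When the indicator equals one, we have $\Delta\le q_m\le1-\Delta$, $p(x_m)\le q_m$ and $1-p(x_m)\le2(1-q_m)$. Direct calculation then gives

$$
|\zeta_m|\le1,\quad \mu_m=\frac{\Delta^2}{q_m(1-q_m)}\ge\frac{\Delta^2}{v(x_m)+\Delta},\quad \mathbb E_{m-1}\zeta_m^2\le2\mu_m,\quad \mathbb E_{m-1}|\zeta_m|\le3\Delta. \tag{3}
$$

We also use (2) with an offset $\Delta(x_m)$ that depends on the location.

**Lemma 2.** *Let $F\in\mathcal F$ have finite loss, and let $h>0$. Let $g_0<g_1$ be $L_F$-Lipschitz functions with $g_0\ge p+2\Delta$ on $\mathcal D$. Then for some $s\in[0,h]$,*

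$$
u=\Big[\frac{F-s-g_0}{g_1-g_0}\Big]_0^1\qquad\text{satisfies}\qquad\sum_m\frac{\zeta_m}{\Delta(x_m)}\,u(x_m)^k\ge-\frac{E_M(F)}h .
$$

*Proof.* For $\sigma\in[0,1]$, put $g_\sigma=(1-\sigma)g_0+\sigma g_1$ and

$$F_\sigma=\max\{F-h,\min\{F,g_\sigma\}\}.$$

This function is $L_F$-Lipschitz and lies between $0$ and $F$, so it belongs to $\mathcal F$.

If $s\ge0$ and $F(x_m)-s>g_\sigma(x_m)$, then $1\ge F(x_m)-s>p(x_m)+2\Delta(x_m)$. The score at $F(x_m)-s$ is therefore at most $\zeta_m/\Delta(x_m)$. Integrating the score from $F_\sigma(x_m)$ to $F(x_m)$ gives

$$
-E_M(F)\le M\big(\mathcal L_M(F_\sigma)-\mathcal L_M(F)\big)\le\int_0^h\sum_m\frac{\zeta_m}{\Delta(x_m)}\mathbf 1\{F(x_m)-s>g_\sigma(x_m)\}\,ds.
$$

Integrate against the probability measure $k\sigma^{k-1}d\sigma$. The indicator becomes $u(x_m)^k$. Now choose $s$ at which the integrand is at least its average. ∎

### 3.2. Martingale bounds for Lipschitz weights

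Let $y_m\in Q$ be predictable, let $\zeta_m$ be adapted, and put $\mu_m=-\mathbb E_{m-1}\zeta_m$. For $0<\tau\le1$, call the sequence *$\tau$-admissible* if

$$
|\zeta_m|\le1,\qquad \mathbb E_{m-1}\zeta_m^2\le2\mu_m,\qquad \tau\,\mathbb E_{m-1}|\zeta_m|\le3\mu_m .
$$

Multiplication by a predictable indicator preserves admissibility. By (3), the scores (2) are $\tau$-admissible when restricted to a set on which $\tau\le\Delta/(v+\Delta)$. Write

$$
\xi_m=\zeta_m+\mu_m,\qquad S=\sum_m\mu_m,\qquad A=\kappa(\tau)+\log(1/\alpha),\qquad \theta=\frac1{(d+1)(d+2)} .
$$

In this subsection, constants depend only on $d$. We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $1/\alpha$ with probability at most $\alpha$. We also use

$$
\max_Q f-\min_Qf\le C\|\nabla f\|_2^{2/(d+2)}\qquad\text{for 1-Lipschitz } f. \tag{4}
$$

Indeed, if $f$ differs from its mean by $l$ somewhere, it differs by at least $l/2$ on a set of volume $cl^d$. Poincaré's inequality then gives $l^{d+2}\le C\|\nabla f\|_2^2$.

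**Lemma 3.** *For a $\tau$-admissible sequence, with probability at least $1-\alpha$, the inequalities*

$$
\sum_m\xi_m\le\frac S4+CA,\qquad \sum_m\xi_mf(y_m)\le C\|\nabla f\|_2^{\theta}\,(S+A)
$$

*hold for all $M$ and all 1-Lipschitz $f$ on $Q$ with $\min f=0$.*

*Proof.* We have $|\xi_m|\le2$, $\mathbb E_{m-1}\xi_m^2\le2\mu_m$ and $\tau\mathbb E_{m-1}|\xi_m|\le6\mu_m$. With $\chi(s)=s^2e^{2|s|}$, it follows that

$$
\mathbb E_{m-1}e^{s\xi_m}\le e^{\mu_m\chi(s)},\qquad \mathbb E_{m-1}e^{\tau|\xi_m|}\le e^{24\mu_m}. \tag{5}
$$

Apply Ville's inequality to both bounds, with $s=1/8$ in the first. Outside an event of probability $\alpha/2$, this gives the first assertion and

$$
\tau\sum_m|\xi_m|\le C(S+A)\qquad\text{for all }M. \tag{6}
$$

*Smoothing.* Fix an integer $i\ge0$, and set $h=2^{-i}\tau$ and $l=2^{-i(d+1)}$. Consider all 1-Lipschitz $f$ with $\|f\|_\infty\le l$ and $\|\nabla f\|_2\le l$. Expand $f=\sum_nf_ne_n$ in the orthonormal cosine basis of $L^2(Q)$, indexed by $n\in\mathbb N_0^d$. Then

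$$|e_n|\le2^{d/2},\qquad\sum_n(1+\pi^2|n|^2)f_n^2\le2l^2.$$

Convolve the even periodic extension of $f$ with $\mathcal N(0,h^2I)$. The result $f^h$ has coefficients $e^{-\pi^2|n|^2h^2/2}f_n$, and satisfies $|f^h|\le l$ and $|f-f^h|\le\sqrt d\,h$. Comparison with an integral shows that

$$
b_n:=\frac{e^{-\pi^2|n|^2h^2/2}}{(1+\pi^2|n|^2)^{1/2}}\qquad\text{satisfies}\qquad B^2:=2^d\sum_nb_n^2\le C\kappa(h). \tag{7}
$$

Choose a finite set $J$ with $2^d\sum_{n\notin J}b_n^2\le h^2/2$, and define

$$
\Phi(y)=\big(b_ne_n(y)/B\big)_{n\in J},\qquad z=\big(B(1+\pi^2|n|^2)^{1/2}f_n/l\big)_{n\in J}.
$$

The map $\Phi$ does not depend on $f$. By Cauchy–Schwarz, $|f^h-l\langle z,\Phi\rangle|\le lh$. Hence

$$
|\Phi|\le1,\qquad |z|^2\le2B^2,\qquad |\langle z,\Phi\rangle|\le2,\qquad |f-l\langle z,\Phi\rangle|\le Ch. \tag{8}
$$

*Mixing.* For $w\in\mathbb R^J$, put

$$Y_M(w)=\sum_m\big[\xi_m\langle w,\Phi(y_m)\rangle-\mu_m\chi(\langle w,\Phi(y_m)\rangle)\big].$$

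By (5), $\int e^{Y_M}\,d\mathcal N(0,I)$ is a nonnegative supermartingale. With probability at least $1-2^{-i-2}\alpha$, it never exceeds $2^{i+2}/\alpha$. A change of measure and Jensen's inequality then give, for all $z$ and $M$,

$$
\int Y_M\,d\mathcal N(z,I)\le|z|^2/2+\log(2^{i+2}/\alpha).
$$

For $z$ as in (8) and $w\sim\mathcal N(z,I)$, the variable $\langle w,\Phi(y_m)\rangle$ is Gaussian with mean in $[-2,2]$ and variance at most $1$. The expectation of $\chi$ at this variable is at most $C$. Therefore

$$\sum_m\xi_m\langle z,\Phi(y_m)\rangle\le C\big(S+\kappa(h)+A+i\big).$$

Using (6), (8) and $l\kappa(h)\le2^{-i}\kappa(\tau)$, we obtain

$$
\sum_m\xi_mf(y_m)\le C2^{-i}(S+A+i)\le C2^{-i/2}(S+A). \tag{9}
$$

*Choice of scale.* The failure probabilities, summed over $i$, total $\alpha/2$. Given a nonzero $f$ as in the lemma, apply (9) to $f/\sqrt d$ with the largest $i$ such that

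$$2^{-i(d+1)}\ge\max\{\|f\|_\infty,\|\nabla f\|_2\}/\sqrt d.$$

By (4), $2^{-i/2}\le C\|\nabla f\|_2^\theta$. ∎

**Lemma 4.** *For a $\tau$-admissible sequence, with probability at least $1-\alpha$, the following hold for all $M$ and all 1-Lipschitz $u:Q\to[0,1]$.*

*(a) We have*
$$\sum_m(\zeta_m+\mu_m/2)\,u(y_m)^k\le CA\max_Qu.$$

*(b) If $A'\ge A$ and $S\ge C_1A'$, where $C_1=C_1(d)$, then*
$$\sum_m\zeta_m\,u(y_m)^k\le A'\Big(C\|\nabla u\|_2^{\theta/k}-\max_Qu^k\Big).$$

*Proof.* Use nested dyadic partitions of $Q$. For each dyadic cube $R$ of side $2^{-i}$, apply Lemma 3 to $\zeta_m\mathbf 1\{y_m\in R\}$, with $R$ rescaled to $Q$ and failure probability $2^{-i(d+1)-1}\alpha$. These probabilities sum to $\alpha$. Denote the corresponding quantities by $S_R$ and $A_R$. Then $A_R\le C(1+i)A$.

(a) We use a Whitney decomposition. Fix a small $c_0=c_0(d)<1/\sqrt d$. Select the maximal dyadic cubes $R$ whose side $l_R$ is at most $c_0u_R$, where $u_R=\inf_Ru$. They partition $\{u>0\}$. Each has a parent that fails the condition, so $u_R\le Cl_R$. Also $l_R\le\max u$.

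On a selected cube, $u\le2u_R$. After rescaling, the function $(u/u_R)^k-1$ has minimum zero and Lipschitz constant at most $k2^{k-1}c_0$. If $c_0$ is small enough, the two bounds of Lemma 3 give

$$
\sum_{y_m\in R}\xi_mu(y_m)^k\le u_R^k\,(S_R/2+CA_R).
$$

Since $\zeta_m+\mu_m/2=\xi_m-\mu_m/2$ and $u\ge u_R$ on $R$, this cube contributes at most $Cu_R^kA_R$ to the sum in (a). The total is at most

$$
CA\sum_{i:\,2^{-i}\le\max u}2^{id}\,2^{-ik}(1+i)\le CA\max u .
$$

(b) Put $u_0=\min u$ and $G=\|\nabla u\|_2\le1$. Apply Lemma 3 on $Q$ to $(u^k-u_0^k)/k$. For $C_1$ large,

$$
\sum_m\zeta_mu(y_m)^k\le u_0^k\,(S/4+CA-S)+CG^\theta(S+A)\le S\,(C_2G^\theta-u_0^k/2).
$$

If $u_0^k\ge4C_2G^\theta$, the right side is at most $-A'u_0^k$. The claim follows because (4) gives $\max u^k-u_0^k\le CG^{\theta/k}$.

Otherwise, (4) gives $\max u^k\le\max u\le CG^{\theta/k}$, and the claim follows from (a). ∎

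### 3.3. Convergence analysis

**Theorem 1 (pointwise bound for arbitrary sampling).** *Fix $x\in\mathcal D$, $r>0$ and $\varepsilon\in(0,1]$, and put $\delta=L_Fr$. Suppose that*

$$
|p(y)-p(x)|\le(1-\varepsilon)L_F\,(|y-x|+r)\qquad\text{for all }y\in\mathcal D. \tag{10}
$$

*There is $C=C(d,\varepsilon)$ such that, with probability at least $1-\alpha$, for all $M$ and all $F\in\mathcal F$,*

$$
N_M(x,r)\ge C\,\frac{v(x)+\delta}{\delta^2}\Big[\kappa\Big(\frac{\delta}{v(x)+\delta}\Big)+\log\frac1\alpha+E_M(F)\Big]\quad\Longrightarrow\quad|F(x)-p(x)|\le4\delta .
$$

*Proof.* Replacing $(\gamma_m,p,F)$ by $(1-\gamma_m,1-p,1-F)$ preserves the problem. It therefore suffices to exclude $F(x)>p(x)+4\delta$ outside an event of probability $\alpha/2$.

Put $\omega(y)=L_F(|y-x|+r)$, and partition $\mathcal D$ into the shells

$$\mathcal D_j=\{y\in\mathcal D:2^j\delta\le\omega(y)<2^{j+1}\delta\},\qquad j\ge0.$$

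On $\mathcal D_j$, use the offset $\Delta_j=\varepsilon2^j\delta/4$. By (10), $v\le v(x)+2^{j+1}\delta$ there, so

$$
\frac{\Delta_j}{v+\Delta_j}\ge\tau:=\frac{\varepsilon}{12}\,\frac{\delta}{v(x)+\delta}.
$$

Apply Lemma 4 to the scores in each $\mathcal D_j$, with failure probability $2^{-j-2}\alpha$. Here the cube of side $2^{j+2}r$ centered at $x$ is rescaled to $Q$. We work on the intersection of these events.

Suppose that $F$ has finite loss and $F(x)>p(x)+4\delta$. Extend $F$ to $\mathbb R^d$ with the same Lipschitz constant, and take

$$g_0=p(x)+(1-\varepsilon/2)\omega,\qquad g_1=p(x)+\omega.$$

By (10), $g_0\ge p+2\Delta_j$ on $\mathcal D_j$. Let $s$ and $u$ be given by Lemma 2 with $h=\delta$. On $\mathcal D_j$, the function $u$ agrees with

$$
\Big[\frac{F-s-g_0}{(\varepsilon/2)\max\{\omega,2^j\delta\}}\Big]_0^1 .
$$

This function is $4/(\varepsilon2^jr)$-Lipschitz on $\mathbb R^d$. After rescaling the cube and multiplying by $\varepsilon/16$, we may apply Lemma 4(a) to it. With $A=\kappa(\tau)+\log(1/\alpha)$, we obtain

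$$
\sum_{x_m\in\mathcal D_j}(\zeta_m+\mu_m/2)\,u(x_m)^k\le C(A+j). \tag{11}
$$

On $\mathcal D_0=\mathcal D\cap B(x,r)$ we have $F-s>p(x)+2\delta>g_1$. Hence $u=1$ and $p+2\Delta_0\le1$ there, and (3) gives $\mu_m\ge\tau\Delta_0$.

Divide (11) by $\Delta_j$ and sum over $j$, discarding the nonnegative terms containing $\mu_m$ when $j\ge1$. Together with Lemma 2, this yields

$$
-\frac{E_M(F)}\delta\le-\frac\tau2N_M(x,r)+\frac{CA}\delta .
$$

Thus $N_M(x,r)\le C(A+E_M(F))/(\tau\delta)$. This contradicts the assumed count when the constant in the theorem is large enough. ∎

When $L<L_F$, condition (10) holds with a fixed $\varepsilon$. When $L=L_F$, it is guaranteed only with $\varepsilon$ of order $r$, and the constant deteriorates as $r\to0$. The next theorem avoids this loss.

**Theorem 2 (uniform bound).** *Let $p$ be $L$-Lipschitz. Assume either*

*(i) $L<L_F$, or*

*(ii) $L\le L_F$ and $\mathcal D$ is convex.*

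*There are constants $C,K,\delta_*>0$, depending only on $\mathcal D$, $L_F$ and, in case (i), $L$, with the following property. Fix $0<\delta\le\delta_*$ and put $r=\delta/L_F$. With probability at least $1-\alpha$, for all $M$ and all $F\in\mathcal F$, the condition*

$$
N_M(x,r)\ge C\,\frac{v(x)+\delta}{\delta^2}\Big[\kappa(\delta)+\log\frac1{\alpha\delta}+E_M(F)\Big]\qquad\text{for all }x\in\mathcal D \tag{12}
$$

*implies $\sup_{\mathcal D}|F-p|\le K\delta$.*

*Proof.* Take $\delta_*\le1/2$, so that $\delta\le\delta/(v+\delta)$. In case (i), apply Theorem 1 with $\varepsilon=1-L/L_F$ at the $O(\delta^{-d})$ points of an $r$-net. A union bound and Lipschitz continuity give $K=6$.

We turn to case (ii). As before, it suffices to bound $F-p$ from above. The constants in Steps 1–3 do not depend on $K$.

*Step 1: cells.* Take a maximal $2r$-separated set $\{z_i\}\subset\mathcal D$, with Voronoi partition $\{V_i\}$ of $\mathcal D$. Then

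$$\mathcal D\cap B(z_i,r)\subset V_i\subset U_i:=\overline{\mathcal D}\cap\overline{B(z_i,2r)}.$$

There are $O(\delta^{-d})$ sets $U_i$, and they have bounded overlap. Each is convex and contains a ball of radius $cr$, obtained by shrinking a fixed ball of $\mathcal D$ toward $z_i$. Radial rescaling about the center of that ball gives a bijection $T_i:Q\to U_i$ with

$$\Lambda^{-1}r|y-y'|\le|T_iy-T_iy'|\le\Lambda r|y-y'|,\qquad\Lambda=\Lambda(\mathcal D)\ge1.$$

Use the offset $\Delta=\delta$. Apply Lemma 4 to the scores in each $V_i$, with $y_m=T_i^{-1}x_m$, $\tau=\delta$ and total failure probability $\alpha/2$. For $F$ satisfying (12), set

$$A'=C'\big[\kappa(\delta)+\log(1/(\alpha\delta))+E_M(F)\big],$$

with $C'\ge1$ so large that $A'\ge A$ in every cell. If the constant in (12) is large enough, (3) gives $S\ge C_1A'$ in each cell on which $p+2\delta\le1$. Lemma 4(b) applies in all such cells.

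*Step 2: level sets.* Suppose that $F(x)>p(x)+K\delta$ at some $x\in\mathcal D$, where $K>11$. On $\overline{\mathcal D}$ define

$$
\psi(y)=\frac{F(x)+L_F|y-x|-F(y)}\delta .
$$

This function vanishes at $x$, is $(2/r)$-Lipschitz, and is nondecreasing along rays from $x$. Since $p$ is $L_F$-Lipschitz,

$$
F-p>(K-\psi)\delta. \tag{13}
$$

Put $\lambda_j=K-10-2^{-j}$ for $j\ge0$. Let $n_j\ge1$ be the number of sets $U_i$ that meet $\{\psi<\lambda_j\}$. On any of these sets $\psi<K-2$, so (13) gives $p+2\delta\le1$.

Fix $j\ge1$ and put $w=2^{-j-1}$. Apply Lemma 2 with

$$g_0(y)=F(x)+L_F|y-x|-\lambda_j\delta,\qquad g_1=g_0+w\delta,\qquad h=w\delta.$$

Note that $g_0\ge p+2\delta$. We obtain a function $u=[(\lambda_j-s/\delta-\psi)/w]_0^1$ with

$$
\sum_m\zeta_mu(x_m)^k\ge-A'/w. \tag{14}
$$

It equals one where $\psi\le\lambda_{j-1}$ and zero where $\psi\ge\lambda_j$.

The functions $u_i=(w/(2\Lambda))\,u\circ T_i$ are 1-Lipschitz from $Q$ to $[0,1]$, and

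$$
\|\nabla u_i\|_2^2\le C\mathcal E_i,\qquad \mathcal E_i:=r^{2-d}\int_{U_i\cap\{\lambda_{j-1}<\psi<\lambda_j\}}|\nabla\psi|^2 .
$$

At least $n_{j-1}$ of them have maximum $w/(2\Lambda)$. Sum Lemma 4(b) over the $n_j$ cells and compare with (14). With $\beta=\theta/(2k)$, Hölder's inequality gives

$$
n_{j-1}\le w^{-1}+Cw^{-k}\sum_i\mathcal E_i^\beta\le w^{-1}+Cw^{-k}n_j^{1-\beta}\Big(\sum_i\mathcal E_i\Big)^\beta. \tag{15}
$$

*Step 3: energy along rays.* Write $y=x+\rho e$ with $|e|=1$. Almost everywhere, $\nabla F=L_F(e-r\nabla\psi)$. The constraint $|\nabla F|\le L_F$ therefore implies

$$
r|\nabla\psi|^2\le2\,\partial_\rho\psi .
$$

Since $\mathcal D$ is convex, $\Omega_j=\mathcal D\cap\{\psi<\lambda_j\}$ is star-shaped about $x$. Let $R(e)$ be its radial function. Along each ray, the integral of $\partial_\rho\psi$ over $\{\lambda_{j-1}<\psi<\lambda_j\}$ is at most $1$. Polar coordinates and Hölder's inequality give

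$$
\int_{\mathcal D\cap\{\lambda_{j-1}<\psi<\lambda_j\}}|\nabla\psi|^2\le\frac2r\int_{\mathbb S^{d-1}}R(e)^{d-1}\,de\le\frac Cr\operatorname{Vol}(\Omega_j)^{1-1/d}.
$$

Now $\operatorname{Vol}(\Omega_j)\le Cn_jr^d$, so bounded overlap yields $\sum_i\mathcal E_i\le Cn_j^{1-1/d}$. Substituting in (15), we obtain

$$
n_{j-1}\le C2^{jk}\,n_j^{1-\beta/d}. \tag{16}
$$

*Step 4: iteration.* The sequence $(n_j)$ is bounded by the total number of cells, so $(1-\beta/d)^j\log n_j\to0$. Iterating (16) gives

$$
\log n_0\le\sum_{j\ge1}(1-\beta/d)^{j-1}\log(C2^{jk})=:\log C_*,
$$

where $C_*$ depends only on $\mathcal D$.

On the other hand, $\{\psi<\lambda_0\}$ contains $\mathcal D\cap B(x,\lambda_0r/2)$. If $Kr\le\operatorname{diam}\mathcal D$, this set has volume at least $c(\lambda_0r)^d$, so $n_0\ge c(K-11)^d$. Choose $K$ with $c(K-11)^d>C_*$, and then take $\delta_*\le L_F\operatorname{diam}(\mathcal D)/K$. This gives a contradiction. ∎

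**Remark.** Both theorems also hold for responses $\gamma_m\in[0,1]$ and the loss $2(\gamma_m-F(x_m))^2$, with $v$ replaced by $1/4$. In (2), use the score $4(\gamma_m-q_m)$. Then $\mu_m=4\Delta^2$ when the indicator is one, the inequalities in (3) remain true, and the proofs are unchanged.

## 4. Applications and sharpness

### 4.1. Uniform convergence without a sampling density

**Corollary 1.** *Let $p$ be $L_F$-Lipschitz on an arbitrary bounded open set $\mathcal D$. Almost surely, every sequence $F_M\in\mathcal F$ such that*

$$\frac{N_M(x,r)}{1+E_M(F_M)}\to\infty\qquad\text{for all }x\in\mathcal D,\ r>0$$

*satisfies $\sup_{\mathcal D}|F_M-p|\to0$.*

*Proof.* For fixed $r$, condition (10) holds with $\varepsilon=r/(r+\operatorname{diam}\mathcal D)$. Apply Theorem 1 on a finite $r$-net. With probability at least $1-\alpha$, every such sequence satisfies $\limsup_M\sup_{\mathcal D}|F_M-p|\le6L_Fr$. Let $\alpha\to0$ and then $r\to0$ along sequences. ∎

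For bounded optimization error, it is therefore enough that the visited locations are dense in $\mathcal D$.

Under the sampling assumption of [1], the count in every ball grows linearly in $M$. It then suffices that $\mathcal L_M(F_M)-\min_{\mathcal F}\mathcal L_M\to0$. By Lemma 1, this proves Theorem 1 of [1], with almost sure convergence.

In that setting, the condition $\mathcal L_M(F_M)\le\mathcal L_M(p)+o(1)$ also suffices, so the networks only need to match the loss of $p$. Indeed, exact minimizers are eventually within any fixed $\varepsilon$ of $p$. Then $\mathcal L_M(p)-\min_{\mathcal F}\mathcal L_M$ is at most the sample average of

$$\gamma\log(1+\varepsilon/p)+(1-\gamma)\log(1+\varepsilon/(1-p)),$$

whose mean is at most $2\varepsilon$.

### 4.2. Rates for killed trajectories

Suppose that the data consist of $H$ independent, identically distributed trajectories. Let $\nu(x,r)$ be the probability that one trajectory has a recorded step starting in $B(x,r)$. The coverage conditions below are required for all $x\in\mathcal D$ and all $r$ below a fixed $r_0$.

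**Corollary 2.** *For large $H$, each of the following holds with probability at least $1-H^{-2}$, with $C$ independent of $H$.*

*(a) Under the hypotheses of Theorem 2, assume that*

$$\nu(x,r)\ge c\,r^d\,(v(x)+r). \tag{17}$$

*Then every $F\in\mathcal F$ with $E_M(F)\le H\delta_H^{d+2}$ satisfies $\sup_{\mathcal D}|F-p|\le C\delta_H$, where $\delta_H$ is the rate (1).*

*(b) Let $p$ be $L$-Lipschitz with $L<L_F$, and assume that $\nu(x,r)\ge cr^d$. Put $\delta'_H=(\log H/H)^{1/(d+1)}$. Then every $F\in\mathcal F$ with $E_M(F)\le\log H$ satisfies $|F-p|\le C\delta'_H$ on $\{v\le\delta_H'\}$.*

*Proof.* (a) Take $\delta=B\delta_H$, with $B\ge1$, and $r=\delta/L_F$. Each count $N_M(z,r/2)$ dominates a binomial variable with mean $H\nu(z,r/2)\ge cH\delta^{d+1}$. This mean exceeds a positive power of $H$. Chernoff's bound on an $(r/2)$-net and Lipschitz continuity of $v$ give

$$N_M(x,r)\ge cH\delta^d(v(x)+\delta)\qquad\text{for all }x\in\mathcal D,$$

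outside an event of probability $H^{-2}/2$. With $\alpha=H^{-2}/2$, the bracket in (12) is at most $CH\delta_H^{d+2}$. Hence (12) holds for a large constant $B$.

(b) Take $\delta=B\delta'_H$, $r=\delta/L_F$, and an $r$-net of $\{v\le\delta_H'\}$ with at most $H$ points. At these points $v\le\delta$, so Theorem 1 with $\alpha=H^{-3}/2$ requires only $C\delta^{-1}\log H$ samples. Chernoff's bound supplies $cH\delta^d$ samples, which is enough for large $B$. Lipschitz continuity extends the bound from the net. ∎

Part (b) gives a faster rate wherever exit is rare or almost certain.

Condition (17) holds if the initial density is bounded below and $\operatorname{Vol}(\mathcal D\cap B(x,r))\ge cr^d$. It also holds for **every initial distribution, including a point source**, in the following setting. Let $\mathcal D$ be smooth and connected, let $a,b$ be smooth with $bb^\top$ uniformly positive definite, and let the time horizon be at least $2\Delta t$.

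To see this, we use classical boundary regularity, the strong maximum principle and Hopf's lemma for parabolic equations [14]. The survival probability $1-p$ is the solution at time $\Delta t$ of the backward equation with zero boundary values. It is smooth on $\overline{\mathcal D}$, so $p$ is Lipschitz and

$$v(x)\le C\operatorname{dist}(x,\partial\mathcal D).$$

The density of surviving particles solves the forward equation with zero boundary values. At time $\Delta t$ it is positive inside $\mathcal D$ and has a positive inward normal derivative on the boundary. It is therefore at least $c\operatorname{dist}(\cdot,\partial\mathcal D)$. Integrating over $B(x,r)\cap\mathcal D$ gives

$$\nu(x,r)\ge cr^d\big(\operatorname{dist}(x,\partial\mathcal D)+r\big),$$

which implies (17).

Absorption thus costs nothing in the rate. By comparison, for $d=1$ and noise of constant variance, a linearly vanishing design density slows the local rate from $(\log n/n)^{1/3}$ to $(\log n/n)^{1/4}$ [2].

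### 4.3. Sharpness

The rate (1) cannot be improved over Lipschitz targets, even for independent samples. We also determine exactly how fast $L_F$ may grow when $p$ is merely uniformly continuous. Part (a) below is the classical Fano argument [15]. Part (b) transfers the triangular-wave example of [3] to the BCE loss.

**Theorem 3.** *Let $(x_m,\gamma_m)$ be i.i.d., with $x_m$ uniform on $\mathcal D=(0,1)^d$. In (a) and (b), $L_F$ is fixed and $M$ is large.*

*(a) For every estimator there is $p\in\mathcal F$ for which the uniform error is at least $c(\log M/M)^{1/(d+2)}$ with probability at least $1/2$.*

*(b) If $d\ge3$, there is $p\in\mathcal F$, depending on $M$, such that with probability at least $1/2$ every BCE minimizer over $\mathcal F$ has uniform error at least $cM^{-1/(2d)}$.*

*(c) Let $L_F=L_M$ be a deterministic sequence. The BCE minimizers converge uniformly in probability for every uniformly continuous $p$ if and only if*

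$$L_M\to\infty\qquad\text{and}\qquad L_M^d\,\frac{\log M}M\to0 .$$

*Proof.* (a) Take $J\asymp\delta^{-d}$ functions $1/2+(\delta-L_F|x-z_i|)_+$ with disjoint bumps. They are at mutual uniform distance $\delta$. The corresponding sample laws have Kullback–Leibler divergence at most $CM\delta^{d+2}$ from the law for $p\equiv1/2$. For $\delta=c(\log M/M)^{1/(d+2)}$ with $c$ small, this is at most $\frac14\log J$. Fano's inequality proves the claim.

(b) Put $l=M^{-1/d}$. For small $c_1$, Markov's inequality shows that, with probability at least $0.9$, at least half of the sample points have no other sample within distance $2c_1l$. Add to the constant $1/2$ a tent $(2\gamma_m-1)L_F(c_1l-|x-x_m|)_+$ at each such point. The result belongs to $\mathcal F$, and so

$$
\min_{\mathcal F}\mathcal L_M\le\log2-c_2l. \tag{18}
$$

Let $J$ be the least positive integer such that $\delta=L_F/J$ satisfies $5\delta^2\le c_2l/3$. Then $\delta\asymp M^{-1/(2d)}$. With $x^{(1)}$ the first coordinate and $\varepsilon\in(0,1)$, set

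$$p(x)=\tfrac12+(1-\varepsilon)L_F\operatorname{dist}\big(x^{(1)},(2/J)\mathbb Z\big).$$

By convexity of the loss,

$$\mathcal L_M(p)\ge\log2-\frac4M\sum_m(\gamma_m-\tfrac12)(p(x_m)-\tfrac12).$$

The subtracted term has mean at most $4\delta^2$ and standard deviation at most $2\delta/\sqrt M$. Hence $\mathcal L_M(p)\ge\log2-c_2l/3$ with probability tending to one.

Consider any $F\in\mathcal F$ for which $f=F-p$ satisfies $\|f\|_\infty\le\varepsilon\delta$. Integrating across each of the $J$ slabs on which $p$ is affine gives $|\int\nabla p\cdot\nabla f|\le2\varepsilon L_F^2$. Therefore

$$\|\nabla f\|_2^2=\|\nabla F\|_2^2-\|\nabla p\|_2^2-2\int\nabla p\cdot\nabla f\le6\varepsilon L_F^2 .$$

The variables $Z_m=(\gamma_m-p(x_m))/v(x_m)$ are conditionally centered and bounded by $4$. Smooth $f$ as in Lemma 3, at scale $h=\varepsilon^{1/d}l$. Convexity and Cauchy–Schwarz give

$$
\mathcal L_M(p)-\mathcal L_M(F)\le\frac1M\sum_mZ_mf(x_m)\le Ch+C\sqrt\varepsilon\,\Big[\sum_nb_n^2\Big(\frac1M\sum_mZ_me_n(x_m)\Big)^2\Big]^{1/2}.
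$$

The bracket does not depend on $F$, and by (7) its mean is at most $Ch^{2-d}/M$. With probability at least $0.9$, the right side is therefore at most $C\varepsilon^{1/d}l$. Fix $\varepsilon$ so that this is at most $c_2l/3$. By (18), no such $F$ is a minimizer. Every minimizer thus has error greater than $\varepsilon\delta$.

(c) Assume both conditions, and fix $\delta\in(0,1/2)$. For large $M$, uniform continuity gives

$$|p(y)-p(x)|\le\delta/2+L_M|y-x|/2\qquad\text{for all }x,y\in\mathcal D.$$

This is (10) with $\varepsilon=1/2$ and $r=\delta/L_M$. Since $Mr^d/\log M\to\infty$, there is an $r$-net with at most $M$ points, and all its counts exceed $cMr^d$ with probability tending to one. The constant in Theorem 1 does not depend on $L_F$. Applying that theorem with $\alpha=M^{-2}$ gives uniform error at most $6\delta$ with probability tending to one.

Conversely, if $L_M$ is bounded along a subsequence, a non-Lipschitz $p$ cannot be the uniform limit.

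Suppose instead that $L_M^d\log M/M\ge c$ along a subsequence, and take $p\equiv1/2$. Place $J\asymp M/\log M$ disjoint balls in $\mathcal D$, each of radius $2s$ and volume $q=\log M/(2M)$. Let $I_j$ indicate that ball $j$ contains exactly one sample and that this sample lies within $s$ of its center. Then

$$
\mathbb EI_j=M2^{-d}q(1-q)^{M-1},\qquad \mathbb EI_iI_j\le(1-q)^{-2}(\mathbb EI_j)^2\quad(i\ne j).
$$

Since $J\,\mathbb EI_j\to\infty$, Chebyshev's inequality shows that, with probability tending to one, some sample has no neighbor within distance $s$. Along the subsequence, $L_Ms\ge c'>0$.

If a minimizer had uniform error below $\min\{1,c'\}/2$, all Lipschitz constraints between this sample and the others would be slack. Move its fitted value slightly toward its label, and extend the fitted values to a member of $\mathcal F$. This lowers the loss, a contradiction. ∎

## 5. Conclusion

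The Lipschitz BCE estimator of [1] can be analyzed directly on dependent trajectory data. Its error is controlled by local sample counts, the local label variance and the optimization error. This gives almost sure uniform convergence under dense sampling, and the sharp rate (1) despite depletion near an absorbing boundary. On convex domains, no margin between the two Lipschitz constants is needed.

We have not established the sharp rate for $L=L_F$ on nonconvex domains, where Corollary 1 still gives convergence. The lower bounds concern the Lipschitz class assumed in [1], and a particular smooth SDE may permit faster rates. The analysis takes the attained training loss as an input. It does not address the optimization algorithm or the generator for surviving particles.
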